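# Bounded Reward Regret for Merit-based Fair Combinatorial Semi-Bandits with Unrestricted Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a merit-based fair bandit, each arm should be selected with probability proportional to a function of its mean reward. The known worst-case bounds on the reward lost while learning this allocation grow like $\sqrt T$, a rate that has been regarded as tight. We show that, under the standard assumptions on the merit function, the loss need not grow at all. With $K$ arms, $L\le K/2$ selections per round and reward-independent delays with quantiles $d^*(q)$, we obtain reward regret $O(\inf_q\{K/q+Ld^*(q)\})$, uniformly over horizons and reward distributions. The fairness regret is $O(\sqrt{T\log T})$. With reward-dependent delays, the reward regret is $O(K+L\max_{t\le T}t\,\mathbb P[D\ge t]^2)$. For every delay distribution, we prove lower bounds that match the dependence of both reward bounds on the horizon and the delays. We also show that the factor $\sqrt{\log T}$ is necessary. Finally, for polynomial delay tails, a single algorithm can attain the guarantees of both delay settings if and only if the tail index is at least $1/2$.

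## 1 Introduction

A crowdsourcing or advertising platform repeatedly chooses $L$ out of $K$ workers or ads, and learns their quality from the results. This is a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback. Two complications arise in practice. Results come back late or never, and their delay may depend on the result itself. The platform also cannot give all the work to its best arms, because the others would leave.

Merit-based fairness [17] addresses the second point by prescribing selection probabilities proportional to $f(\mu_a)$, where $\mu_a$ is the mean reward of arm $a$ and $f$ is a merit function. Chen, Cai, Chen, Zhang and Lui [2] combined this requirement with unrestricted delays. They measure a learner by its *fairness regret*, the cumulative distance from the fair policy, and by its *reward regret*, the cumulative shortfall in reward relative to that policy. A surplus in one round does not offset a shortfall in another. Their bounds on both regrets are at least of order $\sqrt T$. They ask for matching lower bounds, and for one algorithm that works without knowing whether the delays depend on the rewards.

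For the reward regret, a $\sqrt T$ lower bound might seem to be inherited from ordinary bandits. Wang et al. [17] argue for tightness in this way, by taking an infinitely steep merit function. That limit, however, violates the Lipschitz condition under which fairness can be learned. We show that the answer is different for every merit function that satisfies the assumptions of the model.

**Main contributions.**

1. *Bounded reward regret.* Under reward-independent delays, one algorithm has reward regret bounded independently of the horizon and of the gaps between arms, with fairness regret $O(\sqrt{T\log T})$ (Theorem 1). To our knowledge, no $o(\sqrt T)$ worst-case reward bound was known even for $L=1$ without delays.
2. *The cost of delay.* In both delay settings and for every delay distribution, we determine how the minimax reward regret depends on the horizon and the delays, with no logarithmic gap (Theorems 1–4). Reward-dependent delays enter through the square of their tail probability.
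3. *The trade-off.* Fairness regret $o(\sqrt{T\log T})$ forces polynomial reward regret (Theorem 5).
4. *Unknown dependence.* For delay tails of order $t^{-\alpha}$, one algorithm can attain the guarantees of both settings exactly when $\alpha\ge1/2$ (Corollary 6).

The table compares reward regrets for a fixed merit function. The bounds of [2] omit logarithmic factors.

| Delays | Chen et al. [2] | This paper |
|---|---|---|
| None | $K\sqrt T$ | $K$ |
| Reward-independent | $\inf_q\{\frac Kq\sqrt T+Ld^*(q)\}$ | $\inf_q\{\frac Kq+Ld^*(q)\}$ |
| Reward-dependent | $\inf_q\{L(1-q)T+Kd^*(q)\sqrt T\}$ | $K+L\sup_q(1-q)^2\min\{d^*(q),T\}$ |
| Reward-dependent, tail $t^{-\alpha}$ (order in $T$) | $T^{(2+\alpha)/(2+2\alpha)}$ | $T^{\max\{0,\,1-2\alpha\}}$ |

Our lower bounds also match in $K$ and $L$ for algorithms that never give an arm more than a constant multiple of the largest possible fair share. For arbitrary algorithms they hold with $K$ replaced by $L$.

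## 2 Related work

**Delayed bandit.** Joulani et al. [10] bound the effect of delays with finite expectation. Gael et al. [5] study partially observed feedback with polynomial tails, where the index $1/2$ and an obstruction to adaptation also appear. Lancewicki et al. [11] introduce the quantile analysis and the general reward-dependent model. We borrow two of their ideas: widening confidence intervals by the fraction of missing rewards, and hiding a change of mean in the delay tail to prove lower bounds. Han [8] removes the dependence on the optimal arm's delay in their model. All these works compete with the best arm, where the minimax regret is at least of order $\sqrt T$.

**Bandit with fairness constraints.** Merit-proportional exposure in bandits is due to Wang et al. [17], following the calibrated fairness of Liu et al. [12]. The reward regret in [17] is a signed sum, so our upper bounds cover it too. The closest work is [2], whose model we use. Other extensions treat groups of arms [14] and full-bandit feedback [16], again with polynomial regret.

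**Bandit with fast rates.** Bounded regret is known when the optimal mean and a gap are given [1], and against satisficing benchmarks [4]; see also lenient regret [13]. Those bounds diverge as a gap or tolerance vanishes. Ours does not, and our benchmark value is unknown to the learner. KL-regularized bandits admit polylogarithmic gap-free regret [9, 18], by a second-order argument related to Lemma 8 below. Their objective is strictly concave, whereas ours is linear. Summing a second-order bound also leaves logarithmic factors, which we remove with the pairwise argument of Lemma 10.

## 3 Fair CMAB with Unrestricted Feedback Delays

There are $K$ arms, and $1\le L\le K/2$. At round $t$ the learner chooses $p_t\in[0,1]^K$ with $\sum_ap_{t,a}=L$. It then draws a set $A_t$ of $L$ arms with $\mathbb P[a\in A_t]=p_{t,a}$, for instance by dependent rounding [6].

Each arm has a reward $R_{t,a}\in[0,1]$ with mean $\mu_a$ and a delay $D_{t,a}\in\{0,1,\dots\}\cup\{\infty\}$. These pairs are independent across $t$ and $a$, and their law depends only on $a$. The delays are *reward-independent* if $R_{t,a}$ and $D_{t,a}$ are independent. The *reward-dependent* setting allows any joint law.

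The reward of a selected arm is reported at the end of round $t+D_{t,a}$. For each arm, the learner sees only the number and the sum of the rewards reported in a round, without their rounds of origin. Let $N_{t,a}$ and $M_{t,a}$ count the selections and the reports of arm $a$ before round $t$. Define

$$
d^*(q)=\max_a\min\{d:\mathbb P[D_{1,a}\le d]\ge q\},\qquad S(t)=\max_a\mathbb P[D_{1,a}\ge t],
$$

for $q\in(0,1]$, where $d^*(q)$ may be infinite. Since $d^*(q)\ge t$ exactly when $S(t)>1-q$,

$$
W_T:=\max_{1\le t\le T}tS(t)^2=\sup_q\,(1-q)^2\min\{d^*(q),T\}.
$$

The merit function $f:[0,1]\to(0,\infty)$ is known and satisfies the assumptions of [2].

**Assumption 1.** $\lambda:=\min f>0$. If $L>1$, the ratio $\kappa:=\max f/\min f$ is at most $(K-1)/(L-1)$.

**Assumption 2.** $f$ is $M$-Lipschitz.

Enlarging $M$ if necessary, we take $\beta:=M/\lambda\ge1$. Then $\log f$ is $\beta$-Lipschitz and $\kappa\le2\beta$. The fair policy is

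$$
p^*_a=\frac{Lf(\mu_a)}{\sum_bf(\mu_b)}\le\min\Big\{1,\frac{\kappa L}K\Big\}. \tag{1}
$$

Write $x_+=\max\{x,0\}$ and $g(p)=\sum_a(p^*_a-p_a)\mu_a$. The reward regret and the fairness regret are

$$
\mathrm{RR}_T=\sum_{t=1}^Tg(p_t)_+,\qquad \mathrm{FR}_T=\sum_{t=1}^T\|p_t-p^*\|_1 .
$$

Throughout, we put

$$
u=\min\{1,2\kappa L/K\},\qquad \ell_t=2\log(2Kt),\qquad \Lambda_T=\ell_T\min\{\beta,\ell_T\}.
$$

## 4 Algorithm for Reward-independent Delays

A learner must deviate from $p^*$ by about its statistical error, but it can choose the direction of that deviation. Our algorithm deviates toward the better arms, by multiplying each estimated merit by an exponential of the estimated mean.

Consider two arms with gap $\Delta$. After this tilt, they cause a shortfall only while their estimation error exceeds a multiple of $\Delta$. That lasts for about $\Delta^{-2}$ samples, and the $n$-th sample costs about $\Delta/\sqrt n$. The total is a constant, whatever the gap. A fixed tilt would be permanently unfair, so the algorithm reduces it whenever the data show that less is enough.

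For weights $w>0$ and floors $l$ with $0\le l_a\le u$ and $\sum_al_a<L$, define

$$
\operatorname{Clip}(w,l)_a=\min\{u,\max\{l_a,\zeta w_a\}\},
$$

where $\zeta>0$ makes the coordinates sum to $L$. Such a $\zeta$ exists because $Ku>L$. It can be found by sorting the $2K$ breakpoints.

**Algorithm 1: Tilted Fair Allocation with reward-independent Delays (TFA-D).** The input is $f,K,L$. At each round $t$:

1. For every arm, set $m_a=M_{t,a}+1$. Let $X_a$ be the sum of its reported rewards divided by $m_a$. Set
$$v_a=\frac{m_a-M_{t,a}}{m_a},\qquad r_a=\min\Big\{1,\ v_a+\sqrt{\ell_t/m_a}\Big\}.$$
2. Compute lower confidence bounds on the fair shares:
$$f_a^-=\max\{\lambda,f(X_a)-Mr_a\},\qquad f_a^+=f(X_a)+Mr_a,\qquad l_a=\frac{Lf_a^-}{\sum_bf_b^+}.$$
3. Compute the tilted weights $w_a=f(X_a)\exp(\beta X_a+2\beta v_a+4\beta^2/m_a)$.
4. Let $p'=\operatorname{Clip}(w,l)$ and $p''=\operatorname{Clip}(w,l/2)$.
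5. With $h=\sum_a(l_a-p''_a)_+$ and $\rho(p)=\beta^2\sum_ap_ar_a^2$, set
$$\gamma=\frac{12L\rho(p')}{12L\rho(p')+\big(h^2-12L\rho(p'')\big)_+}.$$
6. Select arms according to $p_t=(1-\gamma)p'+\gamma p''$.

Applying (1) to the vector $X$ shows that $l_a\le u$ and $\sum_al_a<L$, so Step 4 is well defined. Computing $p_t$ takes $O(K\log K)$ operations. The algorithm knows neither the horizon nor the delay distributions.

**Theorem 1.** *Suppose the delays are reward-independent. For every $T\ge1$ and $q\in(0,1]$, TFA-D satisfies*

$$
\mathbb E[\mathrm{RR}_T]\le\frac{673\,\beta K}{q}+48\,\kappa Ld^*(q),
$$

*and, with a universal constant $C$,*

$$
\mathbb E[\mathrm{FR}_T]\le C\Big(\beta\sqrt{KLT\Lambda_T/q}+\beta^2Ld^*(q)\Big).
$$

The reward regret is therefore bounded as soon as every arm reports with positive probability. Unlike the $\sqrt T$ bound of [2], this bound depends on $\beta$. Section 6 shows that linear dependence is necessary.

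## 5 Algorithm for Reward-dependent Delays

When the delays depend on the rewards, the reported rewards can be a biased sample. Only one change is needed.

**Algorithm 2: Tilted Fair Allocation with Reward-dependent Delays (TFA-RD).** Run Algorithm 1 with $m_a=N_{t,a}+1$ in Step 1.

Now $v_a$ measures the fraction of missing rewards. It widens the confidence radius and raises the weight enough to cover any value those rewards may take.

**Theorem 2.** *Let $\bar S(t)=\frac1t\sum_{j=1}^tS(j)$. There is a universal constant $C$ such that, for arbitrary joint laws of rewards and delays and every $T\ge1$, TFA-RD satisfies*

$$
\mathbb E[\mathrm{RR}_T]\le C\beta\,(K+\kappa LW_T),
$$

$$
\mathbb E[\mathrm{FR}_T]\le C\Big(\beta\sqrt{KLT\Lambda_T}+\beta^3L\sum_{t=1}^T\bar S(t)\Big).
$$

Since $S(j)\le\sqrt{W_T/j}$ for $j\le T$, the last sum is at most $4\sqrt{W_TT}$. Hence, if $S(t)=O(t^{-1/2})$, the reward regret is bounded and the fairness regret is $O(\sqrt{T\log T})$. This includes delays with infinite mean that depend arbitrarily on the rewards. At tail index $1/2$, both bounds of [2] are of order $T^{5/6}$.

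## 6 Lower Bounds

In this section all arms share one arbitrary delay distribution, and the learner may know both it and $T$.

An algorithm is *$\bar u$-capped* if it always has $p_{t,a}\le\bar u$. Every algorithm is $1$-capped, and ours are $u$-capped. By (1), so is any algorithm that plays the fair policy of some estimate. This includes the algorithms of [2, 17], apart from their initialization rounds.

We call $f$ *increasing* if, for some $\eta>0$,

$$
1-f(x)/f(y)\ge\eta(y-x)\qquad\text{for all }\tfrac14\le x<y\le\tfrac34 .
$$

The merit functions used in the experiments of [2] are increasing. Some such condition is needed, because a constant $f$ allows zero regret. Below, $c>0$ depends only on $\eta$ and $\kappa$.

**Theorem 3.** *Let $\frac14\le x<y\le\frac34$, $\Delta=y-x$ and $\omega=1-f(x)/f(y)>0$. For every $\bar u$-capped algorithm there is a reward-independent instance on which*

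$$
\mathbb E[\mathrm{RR}_T]\ge\frac{L\omega\Delta}{32}\min\Big\{T,\ \inf_q\Big(\frac{\omega^2}{256\,\Delta^2\bar uq}+d^*(q)\Big)\Big\}.
$$

**Theorem 4.** *Let $f$ be increasing. For every $\bar u$-capped algorithm there is a reward-dependent instance on which*

$$
\mathbb E[\mathrm{RR}_T]\ge c\,\big(\min\{LT,L/\bar u\}+LW_T\big).
$$

Take $x=\frac14$ and $y=\frac34$ in Theorem 3, and recall that $\mathrm{RR}_T\le LT$. For an increasing $f$, the minimax reward regret of $u$-capped algorithms is then

$$
\Theta\Big(\min\Big\{LT,\ \inf_q\Big(\frac Kq+Ld^*(q)\Big)\Big\}\Big)
\qquad\text{and}\qquad
\Theta\big(\min\{LT,\ K+LW_T\}\big)
$$

in the reward-independent and reward-dependent settings, respectively. The constants depend only on $f$. Taking $\bar u=1$ gives the same lower bounds for all algorithms, with $K$ replaced by $L$.

The factor $\beta$ in Theorem 1 is also necessary. For $\beta\ge2$, let $f$ rise linearly from $1$ to $2$ on an interval of length $1/\beta$ inside $[\frac14,\frac34]$, and be constant on either side. Let each reward arrive immediately with probability $q$, and never otherwise. For large $T$, Theorem 3 gives $\Omega(\beta K/q)$ for $u$-capped algorithms and $\Omega(\beta L/q)$ for all algorithms, with universal constants.

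The next theorem relates the two regrets.

**Theorem 5.** *Let $f$ be increasing. There is a reward-independent instance $\nu$ such that the following hold for every algorithm and every $T\ge2$.*

*(a) If $\mathbb E_\nu[\mathrm{FR}_T]<c\sqrt{LT\log(LT)}$, then $\mathbb E[\mathrm{RR}_T]\ge c(LT)^{1/4}$ on some reward-independent instance.*

*(b) If $\mathbb E_\nu[\mathrm{FR}_T]<cLT\,S(T)$, then $\mathbb E[\mathrm{RR}_T]\ge cLT\,S(T)$ on some reward-dependent instance.*

By (a), the rate $\sqrt{T\log T}$ in Theorem 1 is the best one compatible with bounded reward regret. Part (b) identifies when the learner needs to know the delay setting.

**Corollary 6.** *Fix $K$, $L$ and an increasing $f$, and suppose $S(t)=\Theta(t^{-\alpha})$ with $\alpha>0$. The minimax reward regret is $\Theta(1)$ in the reward-independent setting and $\Theta(T^{\max\{0,1-2\alpha\}})$ in the reward-dependent setting.*

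*If $\alpha\ge1/2$, TFA-RD has bounded reward regret and $O(\sqrt{T\log T})$ fairness regret in both settings.*

*If $\alpha<1/2$, every algorithm with fairness regret $o(T^{1-\alpha})$ on reward-independent instances has worst-case reward regret $\Omega(T^{1-\alpha})$ on reward-dependent ones. In particular, no algorithm has the guarantees of both Theorem 1 and Theorem 2.*

The corollary follows by substituting $S(t)=\Theta(t^{-\alpha})$ into Theorems 1–5.

## 7 Conclusion & Future Work

Learning a merit-based fair allocation costs a bounded amount of reward whenever the delays are reward-independent and every arm can report. The same holds for reward-dependent delays with tail $O(t^{-1/2})$. For heavier polynomial tails the cost is polynomial, and not knowing the delay setting carries a further polynomial price.

Some gaps remain. We do not know whether an uncapped algorithm can replace $K$ by $L$ while keeping the fairness guarantee. We have not optimized the powers of $\beta$ in the delay terms, which in our fairness bounds are higher than those of [2]. The range $L>K/2$ is not treated here.

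## Appendix A Proofs of the Theorems

### A.1 Lemmas for Both Algorithms

We omit the round index when it is clear. Since $f_a^-\ge\lambda$ and $f_a^+\le\lambda+2M\le3\beta\lambda$, we always have

$$
\frac{L}{6\beta K}\le\frac{l_a}2\le p_{t,a}\le u. \tag{2}
$$

For each arm, let $Z_{a,1},Z_{a,2},\dots$ be i.i.d. copies of its reward.

- For TFA-D, we assign $Z_{a,i}$ to the $i$-th *report* of arm $a$. These sequences are independent of each other, of all delays and of the learner's randomization. Under reward-independent delays, this does not change the law of the observed process.
- For TFA-RD, we assign $Z_{a,i}$, together with its delay, to the $i$-th *selection* of arm $a$.

Put $z_{a,m}=\frac1m\big|\sum_{i<m}(Z_{a,i}-\mu_a)\big|$ and $Q_a=m_a-1-M_{t,a}$. Thus $Q_a=0$ for TFA-D, and $Q_a$ is the number of unreported selections for TFA-RD. In both cases,

$$
v_a=\frac{1+Q_a}{m_a},\qquad |X_a-\mu_a|\le z_{a,m_a}+v_a. \tag{3}
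$$

We use a standard line-crossing inequality; see [15].

**Lemma 7.** *For $x>0$, $A\ge0$ and $k\ge1$,*
$$\mathbb P[\exists m\ge k:\ z_{a,m}\ge x+A/m]\le2e^{-2kx^2-4Ax}.$$

*Proof.* By Hoeffding's lemma, $\exp\big(\pm4x\sum_{i<m}(Z_{a,i}-\mu_a)-2(m-1)x^2\big)$ are nonnegative supermartingales starting at $1$. On the stated event, one of them reaches $\exp(2kx^2+4Ax)$. Apply Ville's inequality. ∎

Let $\mathcal G_t$ be the event that $z_{a,m}\le\sqrt{\ell_t/m}$ for all $a$ and all $m\le t$. Its complement has probability at most $2Kte^{-2\ell_t}=(2Kt)^{-3}$. The rounds in which $\mathcal G_t$ fails therefore contribute at most $1$ to either expected regret.

Write $c_a=\beta r_a$, so that $\rho(p)=\sum_ap_ac_a^2$. On $\mathcal G_t$ we have $|X_a-\mu_a|\le r_a$. Hence $f_a^-\le f(\mu_a)\le f_a^+$ and $l_a\le p_a^*\le u$. Also $f_a^+\le(1+2c_a)f_a^-$, which with Cauchy–Schwarz gives

$$
L-\sum_al_a\le2\sum_al_ac_a\le2\sqrt{L\rho(l)}. \tag{4}
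$$

Define the error in the log-weight by $\xi_a=\log w_a-\log f(\mu_a)-\beta\mu_a$. Since $\log f$ is $\beta$-Lipschitz,

$$
\big|\xi_a-2\beta v_a-4\beta^2/m_a\big|\le2\beta|X_a-\mu_a|. \tag{5}
$$

For $p\in\{p',p''\}$ with multiplier $\zeta$, put $y_a=\zeta w_a/p_a^*$. On $\mathcal G_t$, the coordinate $p_a$ is the projection of $p_a^*y_a$ onto an interval containing $p_a^*$. Therefore

$$
p_a\text{ lies between }p_a^*\text{ and }p_a^*y_a,\qquad \log y_a=\beta\mu_a+\xi_a+\text{const}, \tag{6}
$$

where the constant does not depend on $a$.

**Lemma 8.** *On $\mathcal G_t$, if $\rho(l)\le L/16$, then each $p\in\{p',p''\}$ satisfies*
$$\beta g(p)\le24\rho(p)-\frac{\|p-p^*\|_1^2}{2L}.$$

*Proof.* Let $\delta_a=\log(p_a/p_a^*)$ and $J=\sum_a(p_a-p_a^*)\delta_a$. Pinsker's inequality, applied in both directions to $p/L$ and $p^*/L$, gives $J\ge\|p-p^*\|_1^2/L$.

By (6), $J\le\sum_a(p_a-p_a^*)\log y_a$. The constant in (6) cancels, so

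$$
\beta g(p)\le\sum_a(p_a-p_a^*)\Big(\xi_a-\frac{\delta_a}2\Big)-\frac J2 .
$$

It suffices to bound each summand by $24p_ac_a^2$. Since $v_a\le r_a$ and $1/m_a\le r_a^2$, (5) gives $-2c_a\le\xi_a\le4c_a+4c_a^2$. We also use

$$
|p_a-p_a^*|\le\max\{p_a,p_a^*\}\min\{1,|\delta_a|\}.
$$

If $\delta_a\ge0$, the summand is at most $p_a\min\{(\xi_a)_+,(\xi_a)_+^2/2\}\le20p_ac_a^2$. For the last step, use the second entry of the minimum when $c_a\le1/4$ and the first otherwise.

If $\delta_a<0$, the summand is at most $2p_a^*\min\{c_a,c_a^2\}$. By (4), $\sum_bl_b\ge L/2$, that is, $\sum_bf_b^-\ge\frac12\sum_bf_b^+$. Hence $p_a^*\le Lf_a^+/\sum_bf_b^-\le2(1+2c_a)l_a$. The summand is thus at most $12l_ac_a^2\le24p_ac_a^2$. ∎

**Lemma 9.** *On $\mathcal G_t$, we have $\|p_t-p^*\|_1\le13\sqrt{L\rho(p_t)}$. Moreover, either $g(p_t)\le0$ or $p_t=p''$.*

*Proof.* If $h^2<12L\rho(p'')$, then $\gamma=1$ and $p_t=p''$. Otherwise, the definition of $\gamma$ and the linearity of $\rho$ give $\gamma h^2=12L\rho(p_t)$.

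In both cases $\gamma h\le\sqrt{12L\rho(p_t)}$. Since $p'\ge l$, convexity gives $\sum_a(l_a-p_{t,a})_+\le\gamma h$. By (4) and $\rho(l)\le2\rho(p_t)$,

$$
\|p_t-p^*\|_1=2\sum_a(p_a^*-p_{t,a})_+\le2\Big(L-\sum_al_a\Big)+2\gamma h\le(4\sqrt2+2\sqrt{12})\sqrt{L\rho(p_t)}.
$$

Now suppose $\gamma h^2=12L\rho(p_t)$. Since $p''\ge l/2$, we have $h\le L/2$. Thus $\rho(l)\le2\rho(p_t)\le L/24$, and Lemma 8 applies. Since $\|p''-p^*\|_1\ge2h$, averaging its two bounds gives

$$
\beta g(p_t)\le24\rho(p_t)-2\gamma h^2/L=0. \qquad ∎
$$

The next lemma is the main step. It charges the shortfall of $p''$ to the arms being played. Each arm is compared with a reference arm drawn from the fixed distribution $p^*/L$. Define

$$
\chi(\Delta,\xi)=\Delta\Big[\min\{1,(2\xi-\beta\Delta)_+\}+\big(e^{-2\xi-\beta\Delta}-1\big)_+\Big].
$$

**Lemma 10.** *On $\mathcal G_t$,*
$$g(p_t)_+\le6\sum_ap_{t,a}\sum_b\frac{p_b^*}L\,\chi\big(|\mu_a-\mu_b|,\xi_a\big).$$

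*Proof.* By Lemma 9 we may assume $p:=p_t=p''$. Let $\pi_a=(p_a-p_a^*)/(y_a-1)$, with $\pi_a=p_a^*$ when $y_a=1$. By (6),

$$
0\le\pi_a\le p_a^*,\qquad \pi_ay_a=p_a-p_a^*+\pi_a\le p_a. \tag{7}
$$

We first show that $\Pi:=\sum_a\pi_a\ge L/6$. An unclipped arm has $\pi_a=p_a^*$. An arm clipped from below has $y_a<1$ and $p_a=l_a/2\le p_a^*/2$, so $\pi_a\ge p_a^*-p_a\ge p_a^*/2$.

Let $\mathcal C$ be the set of arms clipped from above. If $u<1$, then $|\mathcal C|\le L/u=K/(2\kappa)$, and (1) gives $\sum_{a\in\mathcal C}p_a^*\le L/2$. If $u=1$, then $|\mathcal C|\le L-1$, because every coordinate of $p$ is positive. Assumption 1 then gives

$$
\frac1L\sum_{a\in\mathcal C}p_a^*\le\frac{\kappa(L-1)}{\kappa(L-1)+K-L+1}\le\frac{K-1}{K-1+K/2}\le\frac23 .
$$

In either case $\Pi\ge L/6$.

Next, $\sum_a\pi_a(1-y_a)=\sum_a(p_a^*-p_a)=0$. Symmetrizing over pairs therefore gives

$$
g(p)=\sum_a\pi_a(1-y_a)\mu_a=\frac1\Pi\sum_{(a,b):\,\mu_a>\mu_b}\pi_a\pi_b(y_b-y_a)(\mu_a-\mu_b).
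$$

Fix a pair with $\Delta=\mu_a-\mu_b>0$, and put $x=\log(y_b/y_a)=\xi_b-\xi_a-\beta\Delta$. Its term is nonpositive unless $x>0$. In that case (7) yields

$$
\pi_a\pi_b(y_b-y_a)\le\min\big\{p_a^*p_b(1-e^{-x}),\ p_b^*p_a(e^x-1)\big\}.
$$

If $\xi_b\ge-\xi_a$, then $x\le2\xi_b-\beta\Delta$, and the first entry bounds the term by $p_a^*p_b\chi(\Delta,\xi_b)$. Otherwise $x\le-2\xi_a-\beta\Delta$, and the second entry bounds it by $p_b^*p_a\chi(\Delta,\xi_a)$. Summing over pairs proves the lemma. ∎

The charges are summable, with a total that does not depend on the gap.

**Lemma 11.** *Fix an arm $a$ and $\Delta\in(0,1]$. There is a nonnegative, nonincreasing random sequence $\psi(k)$, depending only on $(Z_{a,i})_i$, such that in every round*

$$
\chi(\Delta,\xi_a)\le\psi(m_a)+8\beta\Delta\Big(\frac{Q_a}{m_a}-\frac\Delta{24}\Big)_+ .
$$

*It satisfies $\mathbb E\psi(1)\le4$ and $\sum_{k\ge1}\mathbb E\psi(k)\le112\beta$.*

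*Proof.* Write $m=m_a$. By (3), (5) and $\beta\ge1$,

$$
2\xi_a\le4\beta z_{a,m}+\frac{16\beta^2}m+\frac{8\beta Q_a}m,\qquad -2\xi_a\le4\beta\Big(z_{a,m}-\frac{2\beta}m\Big).
$$

Let $U_k=\sup_{j\ge k}z_{a,j}$ and $V_k=\sup_{j\ge k}(z_{a,j}-2\beta/j)$, and define

$$
\psi(k)=\Delta\Big[\min\{1,4\beta(U_k-\Delta/12)_+\}+\mathbf 1\{k<48\beta/\Delta\}+\big(e^{4\beta(V_k-\Delta/4)}-1\big)_+\Big].
$$

The bound on $\chi$ follows by splitting $\beta\Delta$ equally among the three terms that bound $2\xi_a$.

Lemma 7, with $A=0$ and $A=2\beta$ respectively, gives

$$
\mathbb E\big[4\beta(U_k-\Delta/12)_+\big]\le8\beta\int_{\Delta/12}^\infty e^{-2kx^2}dx,
$$

$$
\mathbb E\big(e^{4\beta(V_k-\Delta/4)}-1\big)_+\le8\beta\int_{\Delta/4}^\infty e^{-4\beta x-2kx^2}dx .
$$

The second bound is at most $2$, so $\mathbb E\psi(1)\le4$. Since $\sum_{k\ge1}e^{-2kx^2}\le1/(2x^2)$, the three parts of $\psi$ have expected sums at most $48\beta$, $48\beta$ and $16\beta$. ∎

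### A.2 Proof of Theorem 1

Fix $q$ with $d:=d^*(q)<\infty$. Call a selection *quick* if its delay is at most $d$.

**Lemma 12.** *Let $\psi\ge0$ be a nonincreasing sequence determined by the reward sequences $Z$. For TFA-D,*
$$\mathbb E\sum_tp_{t,a}\psi(m_{t,a})\le\frac1q\sum_{k\ge1}\mathbb E\psi(k)+ud\,\mathbb E\psi(1).$$

*Proof.* Condition on $Z$, and let $\tau$ be the round of the $k$-th quick selection of arm $a$. Given the earlier selections and their delays, round $t$ yields a quick selection with probability at least $qp_{t,a}$. Hence $\mathbb E[\sum_{t\le\tau}p_{t,a}\mid Z]\le k/q$.

For $t>\tau+d$ we have $m_{t,a}>k$. Therefore

$$
\mathbb E\Big[\sum_tp_{t,a}\mathbf 1\{m_{t,a}\le k\}\ \Big|\ Z\Big]\le\frac kq+ud .
$$

We may assume that $\psi$ is summable. Multiply by $\psi(k)-\psi(k+1)\ge0$ and sum over $k$. ∎

*Part 1: The expected reward regret of TFA-D.*

Here $Q_a=0$. Combine Lemmas 10, 11 and 12, noting that $\chi(0,\cdot)=0$ and $\sum_bp_b^*/L=1$. This gives

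$$
\mathbb E[\mathrm{RR}_T]\le1+6K\Big(\frac{112\beta}q+4ud\Big)\le\frac{673\beta K}q+48\kappa Ld .
$$

*Part 2: The expected fairness regret of TFA-D.*

Put $\ell=\ell_T$, $B=24\beta K/(qL)$ and $t_0=2\beta^2d+8B\ell$. Note that $uB\le96\beta^2/q$. The rounds $t\le t_0$ cost at most

$$
2L\min\{T,t_0\}=O\big(\beta^2Ld+\sqrt{\beta KLT\ell/q}\big), \tag{8}
$$

where we used $\min\{x,y\}\le\sqrt{xy}$.

Let $t>t_0$. There are at least $t/2$ rounds $s<t-d$. By (2), each yields a quick selection of arm $a$ with conditional probability at least $4/B$. A Chernoff bound gives

$$
\mathbb P[m_{t,a}<t/B]\le e^{-t/(4B)}\le(2KT)^{-4}.
$$

These exceptional events contribute at most $1$ in total.

Outside them, $r_a\le2\sqrt{\ell/m_{t,a}}$ implies $\rho(p_t)\le4\beta^2\ell\,\Gamma_t$, where

$$
\Gamma_t=\sum_a\frac{p_{t,a}}{\max\{m_{t,a},t/B\}}.
$$

We bound $\sum_{t_0<t\le T}\mathbb E\sqrt{\Gamma_t}$ in two ways. First, $\Gamma_t\le LB/t$, so the sum is $O(\sqrt{\beta KT/q})$. Second, Lemma 12 with $\psi(k)=\mathbf 1\{k\le T\}/\max\{k,t_0/B\}$ gives

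$$
\sum_{t_0<t\le T}\mathbb E\Gamma_t\le K\Big(\frac{1+\log T}q+\frac{udB}{t_0}\Big)\le\frac{K(\ell+48)}q .
$$

By Cauchy–Schwarz, the sum is also $O(\sqrt{\ell KT/q})$. Thus

$$
\sum_{t_0<t\le T}\mathbb E\sqrt{\Gamma_t}=O\Big(\sqrt{\min\{\beta,\ell\}KT/q}\Big). \tag{9}
$$

Lemma 9, (8) and (9) give the fairness bound. ∎

### A.3 Proof of Theorem 2

Fix an arm $a$, and let $s_m$ be the round of its $m$-th selection. By (2), $s_m$ is almost surely finite if the algorithm runs forever. In round $s_m$ we have $m_a=m$. Let $Q^{(m)}$ be the value of $Q_a$ in that round if $s_m\le T$, and $0$ otherwise.

**Lemma 13.** *With $H=64(1+uW_T)$, we have $\big(\mathbb E[(Q^{(m)})^3]\big)^{1/3}\le\sqrt{Hm}$.*

*Proof.* Let $D^{(i)}$ be the delay of the $i$-th selection, and put $t_j=\lceil j/(8u)\rceil$. Selection $m-j$ is unreported at round $s_m$ only if $D^{(m-j)}\ge s_m-s_{m-j}$. Hence

$$
Q^{(m)}\le\sum_{1\le j<m}\mathbf 1\{s_m-s_{m-j}<t_j\}+\sum_{1\le j<m,\ t_j\le T}\mathbf 1\{D^{(m-j)}\ge t_j\}.
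$$

The $j$-th event in the first sum requires $j$ selections in the $t_j-1$ rounds after $s_{m-j}$. Since $p_{t,a}\le u$, its probability is at most $\binom{t_j-1}{j}u^j\le(e/8)^j\le2^{-j}$. By Minkowski's inequality, the first sum has $L^3$ norm at most $\sum_{j\ge1}2^{-j/3}\le4$.

The second sum consists of independent indicators. Its mean $\bar n$ satisfies

$$
\bar n\le\sum_{j<m}\sqrt{W_T/t_j}\le\sqrt{32uW_Tm}.
$$

Its third moment is at most $\bar n+3\bar n^2+\bar n^3\le(1+\bar n)^3$. The $L^3$ norm of $Q^{(m)}$ is therefore at most $5+\sqrt{32uW_Tm}\le\sqrt{Hm}$. ∎

*Part 1: The expected reward regret of TFA-RD.*

The error $\xi_{t,a}$ is determined before $A_t$ is drawn. For $\Delta\in(0,1]$ and $\varepsilon=\Delta/24$, Lemma 11 therefore gives

$$
\mathbb E\sum_{t\le T}p_{t,a}\chi(\Delta,\xi_{t,a})
=\mathbb E\sum_{m:\,s_m\le T}\chi(\Delta,\xi_{s_m,a})
\le112\beta+8\beta\Delta\sum_{m\ge1}\mathbb E\Big(\frac{Q^{(m)}}m-\varepsilon\Big)_+ .
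$$

For $x\ge0$ we have $(x-\varepsilon)_+\le\min\{x,x^3/\varepsilon^2\}$. By Lemma 13, the last sum is at most

$$
\int_0^\infty\min\Big\{(H/m)^{1/2},\ \varepsilon^{-2}(H/m)^{3/2}\Big\}\,dm=\frac{4H}\varepsilon .
$$

The total charge is thus at most $112\beta+768\beta H$, whatever the value of $\Delta$. By Lemma 10 and $Ku\le2\kappa L$,

$$
\mathbb E[\mathrm{RR}_T]\le1+6K\beta(112+768H)=O\big(\beta(K+\kappa LW_T)\big).
$$

*Part 2: The expected fairness regret of TFA-RD.*

Define $\ell$, $B$, $t_0$ and $\Gamma_t$ as in Section A.2, with $q=1$ and $d=0$. The count $m_{t,a}$ now increases at every selection. So (8) and the Chernoff bound for $m_{t,a}$ hold as before. So does (9), because $\mathbb E\sum_{t\le T}p_{t,a}/m_{t,a}\le1+\log T$.

Each round $s<t$ contributes to $Q_{t,a}$ with conditional probability at most $uS(t-s)$. Hence $\mathbb Ee^{Q_{t,a}}\le\exp(2ut\bar S(t))$. By Markov's inequality, $Q_{t,a}\le2ut\bar S(t)+2\ell$ except with probability $(2KT)^{-4}$.

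Outside the exceptional events, for $t>t_0$,

$$
r_a\le\frac{2ut\bar S(t)}{m_{t,a}}+4\sqrt{\frac\ell{m_{t,a}}}\le192\beta^2\bar S(t)+4\sqrt{\frac\ell{m_{t,a}}}.
$$

The first inequality is trivial if $m_{t,a}\le\ell$, and otherwise follows from $(1+2\ell)/m_{t,a}\le3\sqrt{\ell/m_{t,a}}$. Minkowski's inequality now gives

$$
\sqrt{L\rho(p_t)}\le192\beta^3L\bar S(t)+4\beta\sqrt{L\ell\,\Gamma_t}.
$$

Lemma 9, (8) and (9) give the fairness bound. ∎

### A.4 Proof of Theorem 3

Suppose a fraction $\theta$ of the arms have mean $y$ and the rest have mean $x$. The fair policy gives the former a total probability of

$$
\frac{L\theta}{1-(1-\theta)\omega}\ge L\theta+L\theta(1-\theta)\omega. \tag{10}
$$

Draw independent fair bits $\sigma_a$. Give arm $a$ Bernoulli rewards with mean $x+\Delta\sigma_a$, independent of the delays. Then $\mathbb E[\theta(1-\theta)]=\frac14(1-\frac1K)\ge\frac18$, so

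$$
\mathbb E\sum_ap_a^*\sigma_a\ge\frac L2+\frac{L\omega}8 .
$$

Let $\mathcal H_t$ be the learner's information when it chooses $p_t$, including its randomization. The expected number of reports in $\mathcal H_t$ is at most $LG_t$, where $G_t=(t-1)\mathbb P[D\le t-1]$.

Compare each instance with the one in which all means equal $(x+y)/2$. Each report contributes at most $(\Delta/2)^2/(3/16)=\frac43\Delta^2$ to the KL divergence. So the mutual information satisfies $I(\sigma;\mathcal H_t)\le\frac43LG_t\Delta^2$. Put $\hat\sigma_a=\mathbb E[\sigma_a\mid\mathcal H_t]$. Pinsker's inequality and the independence of the bits give [3]

$$
\sum_a\mathbb E\big(\hat\sigma_a-\tfrac12\big)^2\le\frac12\sum_aI(\sigma_a;\mathcal H_t)\le\frac12I(\sigma;\mathcal H_t)\le LG_t\Delta^2 .
$$

Since $\sum_ap_{t,a}^2\le\bar uL$, Cauchy–Schwarz yields

$$
\mathbb E\sum_ap_{t,a}\sigma_a=\mathbb E\sum_ap_{t,a}\hat\sigma_a\le\frac L2+L\Delta\sqrt{\bar uG_t}.
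$$

Thus $\mathbb Eg(p_t)\ge L\omega\Delta/16$ whenever $G_t\le G:=\omega^2/(256\Delta^2\bar u)$.

Let $\tau=\inf_q\{G/q+d^*(q)\}$, and suppose $t-1\le\tau/2$. Put $q=\mathbb P[D\le t-1]$. If $q=0$, then $G_t=0$. Otherwise $d^*(q)\le t-1\le\tau/2$, so $G/q\ge\tau/2\ge t-1$, which gives $G_t\le G$.

At least $\min\{T,\tau/2\}$ rounds $t\le T$ have $t-1\le\tau/2$. The claimed bound therefore holds on average over $\sigma$, and hence for some $\sigma$. ∎

### A.5 Proof of Theorem 4

Reward-independent instances are a special case of reward-dependent ones. So Theorem 3, with $x=\frac14$ and $y=\frac34$, gives the term $\min\{LT,L/\bar u\}$.

For the other term, choose $t\le T$ attaining $W_T$, and put $\varepsilon=S(t)$. We may assume $\varepsilon>0$. When $D<t$, every arm has a Bernoulli$(1/2)$ reward. When $D\ge t$, a *high* arm has a Bernoulli$(3/4)$ reward and a *low* arm has a Bernoulli$(1/4)$ reward. The means are $\frac12\pm\frac\varepsilon4$, so $\Delta=\varepsilon/2$ and $\omega\ge\eta\varepsilon/2$.

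Let $\mathcal A$ be a set of $\lfloor K/2\rfloor$ arms. Its fraction $\theta$ of all arms satisfies $\theta(1-\theta)\ge2/9$. In the first instance, exactly the arms of $\mathcal A$ are high. In the second, exactly the other arms are high.

By (10), for any $p$, the values of $g(p)$ in the two instances sum to at least $\frac49L\omega\Delta$. No reward with $D\ge t$ is reported during the first $t$ rounds, so $p_1,\dots,p_t$ have the same law in both instances. One of them therefore has

$$
\mathbb E[\mathrm{RR}_T]\ge\tfrac29\,tL\omega\Delta\ge\frac{\eta LW_T}{18}.
$$

The larger of the two lower bounds is at least their average, which proves the theorem. ∎

### A.6 Proof of Theorem 5

Take $\mathcal A$ and $\theta$ as in Section A.5. In $\nu$, rewards are Bernoulli and independent of the delays, with mean $\frac12$ on $\mathcal A$ and $\frac14$ elsewhere.

Let $\nu'$ be an instance with mean $\frac12+\delta$ on $\mathcal A$ and $\frac14$ elsewhere, where $0<\delta\le\frac14$. Write $f_0=f(\frac14)$, $f_1=f(\frac12)$ and $f_2=f(\frac12+\delta)$. Let $\phi$ and $\phi+\varepsilon$ be the total fair probabilities of $\mathcal A$ under $\nu$ and $\nu'$. Since $f_0\le f_1\le f_2$,

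$$
\varepsilon=\frac{L\theta(1-\theta)f_0(f_2-f_1)}{(\theta f_1+(1-\theta)f_0)(\theta f_2+(1-\theta)f_0)}\ge\frac{2\eta L\delta}{9\kappa}.
$$

Draw $t$ uniformly from $\{1,\dots,T\}$, independently of everything else. Let $\mathcal E$ be the event $\sum_{a\in\mathcal A}p_{t,a}<\phi+\varepsilon/2$.

- Under $\nu$, outside $\mathcal E$, we have $\|p_t-p^*\|_1\ge\varepsilon$.
- Under $\nu'$, on $\mathcal E$, we have $g(p_t)\ge\varepsilon/8$.

Suppose $\mathbb E_\nu[\mathrm{FR}_T]<T\varepsilon/2$. Then $\mathbb P_\nu[\mathcal E]\ge\frac12$. Let $\mathrm{KL}$ be the divergence between the laws of the $T$-round history under $\nu$ and $\nu'$. The data-processing inequality, used as in [7], gives

$$
\mathrm{KL}\ge\frac12\log\frac1{\mathbb P_{\nu'}[\mathcal E]}-\log2 .
$$

So $\mathbb P_{\nu'}[\mathcal E]\ge\frac14e^{-2\mathrm{KL}}$. We have shown that

$$
\mathbb E_\nu[\mathrm{FR}_T]<\frac{\eta LT\delta}{9\kappa}
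\quad\Longrightarrow\quad
\mathbb E_{\nu'}[\mathrm{RR}_T]\ge\frac{\eta LT\delta}{144\kappa}\,e^{-2\mathrm{KL}}. \tag{11}
$$

*Part 1: Proof of (a).* Let $\nu'$ have Bernoulli rewards independent of the delays. At most $LT$ rewards are observed, so $\mathrm{KL}\le\frac{16}3LT\delta^2$. Choose $\delta^2=\log(LT)/(44LT)$, which is less than $1/16$. Then $e^{-2\mathrm{KL}}\ge(LT)^{-1/4}$, and (11) gives the claim.

*Part 2: Proof of (b).* We may assume $S(T)>0$. Obtain $\nu'$ from $\nu$ by making the reward of each arm in $\mathcal A$ Bernoulli$(3/4)$ on the event $D\ge T$. Then $\delta=S(T)/4$. None of the altered rewards is reported within $T$ rounds, so $\mathrm{KL}=0$, and (11) gives the claim. ∎
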